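\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\title{Policy Iteration for Semi-Discrete Discounted Hamilton--Jacobi--Bellman Equations: Worst-Case Iteration Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
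We estimate the number of steps taken by exact policy iteration for the monotone centered discretization, with mesh size $h$ and artificial viscosity $Nh$, of a stationary discounted first-order Hamilton--Jacobi--Bellman equation. For bounded Lipschitz data, a Lipschitz policy map and a discount $\lambda>\Lip_x(f)$, Cho and Kim showed that $O(h^{-1}\log(1/h))$ iterations give a total error of order $\sqrt h$. Under the same hypotheses we prove that $O(h^{-1})$ iterations suffice, in every dimension and from every initial policy. After that many steps the iteration error is $O(h^2)$ and decays doubly exponentially. An example with $N=\|f\|_\infty/2$ shows that the order $h^{-1}$ is optimal under these hypotheses. If, in addition, the dimension is one and $N>\|f\|_\infty/2$, we prove the smaller bound $O(1/(h\log(1/h)))$, which is optimal in that class. If the hypothesis on the policy map is dropped, order $h^{-1}\log(1/h)$ iterations can be necessary when $N=\|f\|_\infty/2$. The upper bounds rest on a truncation barrier and, in one dimension, on Green function estimates for the improved policy.
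\end{abstract}

\section{Introduction}

Howard's policy iteration (PI)~\cite{Howard} solves a Bellman equation by alternating a linear evaluation step with a pointwise improvement step. It can be viewed as Newton's method~\cite{PB}, which explains its fast local convergence for discretized control problems~\cite{SR,BMZ} and for regularized Markov decision processes~\cite{Li}. Far from the solution, the usual guarantee is only that one PI step does at least as well as one step of value iteration. For discretizations of Hamilton--Jacobi--Bellman (HJB) equations, both guarantees deteriorate as the mesh is refined.

For deterministic control, Tang, Tran and Zhang~\cite{TTZ} formulated PI with centered differences of step $h$ and an artificial viscosity $Nh$. Cho and Kim~\cite{CK} treated the stationary equation
\begin{equation}\label{eq:HJB}
\lambda V+H(x,\nabla V)=0\qquad\text{in }\Rd
\end{equation}
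in this framework. For bounded Lipschitz data, a Lipschitz policy map and $\lambda>\Lip_x(f)$, they proved that the value iterates satisfy
\begin{equation}\label{eq:CK}
\|V_n^h-V\|_\infty\le C_1\beta_h^{\,n}+C_2\sqrt h,
\qquad \beta_h:=\frac{2dN}{2dN+\lambda h}.
\end{equation}
Thus $O(h^{-1}\log(1/h))$ steps reach the discretization error. They also obtained a local quadratic estimate with constant $O(h^{-2})$, and they left open how many steps are actually needed.

Later work on this scheme concerns neural evaluation and state constraints~\cite{KKCK,KJK}; for the exact stationary iteration, \cite{KJK} uses the same factor $\beta_h$. On a finite horizon, \cite[Theorem~3.1]{TTZ} bounds the squared local $L^2$ error by $C2^{-n}e^{C/h}$, which gives a count of order $h^{-1}$ in that norm. Gomes et al.~\cite{GGKTZ} prove uniform geometric convergence of Newton's method for the Cauchy problem with fixed viscosity. Both proofs absorb lower-order terms into an exponential weight in time. In a stationary problem the corresponding step would require the discount to grow as the viscosity vanishes.

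Here the discount is fixed and the algorithm of~\cite{CK} is left unchanged. We prove three groups of results for bounded Lipschitz data.

First, if the policy map is Lipschitz, the uniform distance $E_n$ from $V_n^h$ to the semi-discrete solution satisfies
\[
\lambda E_{n+1}\le \frac{C}{h^2}\,(E_n-E_{n+1})^2 .
\]
Hence $\sqrt{E_n}$ decreases by a fixed multiple of $h$ at each step, until quadratic convergence takes over. Under the hypotheses of \eqref{eq:CK}, this gives
\begin{equation}\label{eq:intro}
\|V_n^h-V\|_\infty\le\bigl(\sqrt{E_0}-c_0\,nh\bigr)_+^2+C\sqrt h
\end{equation}
with an explicit $c_0>0$, so $O(h^{-1})$ steps suffice (Theorem~\ref{thm:main}). The same count holds if the minimizing drift is only Dini continuous in the gradient variable (Corollary~\ref{cor:dini}).

Second, we consider a Lipschitz policy map together with a strictly monotone stencil, that is, $N>\|f\|_\infty/2$. The quadratic constant then improves to $O(h^{-1})$ in every dimension (Proposition~\ref{prop:strict}). In dimension one, with $\lambda>\Lip_x(f)$, the iteration count drops to $O(1/(h\log(1/h)))$, again for every initial policy (Theorem~\ref{thm:1d}). This requires neither controllability nor strict convexity of $H$.

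Third, one family of examples, with smooth data independent of $h$, shows that both counts are optimal in their classes. It also shows that the logarithm in the count of~\cite{CK} cannot be removed without some hypothesis on the minimizers (Theorem~\ref{thm:lower}). The examples use a known mechanism: a switching point may advance by only one grid cell per iteration. Compare the bounds linear in the number of grid points in~\cite{SR,RW}.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:structure} collects the properties of the scheme that we use. The upper bounds are proved in Sections~\ref{sec:conv} and~\ref{sec:1d}, and the lower bounds in Section~\ref{sec:lower}.

\section{Problem setup}\label{sec:setup}

\subsection{The control problem}

Let $V(x)$ be the infimum of $\int_0^\infty e^{-\lambda t}c(x(t),a(t))\,dt$ over measurable controls with values in $A$, where $\dot x=f(x,a)$ and $x(0)=x$. Put
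\[
H(x,p):=\max_{a\in A}\{-c(x,a)-f(x,a)\cdot p\},
\qquad
A(x,p):=\argmin_{a\in A}\{c(x,a)+f(x,a)\cdot p\}.
\]
The norm $\|\cdot\|_\infty$ is the pointwise supremum, and $t_\pm:=\max\{\pm t,0\}$. The next two assumptions are those of~\cite{CK}. The first is in force throughout, and the second only where stated.

\begin{assumption}\label{ass:data}
The set $A$ is a nonempty compact subset of a Euclidean space, $f$ and $c$ are bounded and Lipschitz on $\Rd\times A$, and $\lambda>0$. The mesh size is $h\in(0,1)$, and the constant $N$ is independent of $h$ and satisfies
\[
N\ge\max\{1,M_f/2\},\qquad M_f:=\|f\|_\infty .
\]
\end{assumption}

\begin{assumption}\label{ass:policy}
The set $A(x,p)$ consists of one point $\alpha(x,p)$, and $\alpha$ is globally Lipschitz in $(x,p)$ with constant $L_\alpha$. We then fix $K>0$ with $K\ge\Lip_a(f)L_\alpha$.
\end{assumption}

The function $V$ is the unique bounded viscosity solution of \eqref{eq:HJB}; see~\cite{BCD}. We write
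\[
\mu:=N-M_f/2\ge0
\]
and call the stencil \emph{strictly monotone} if $\mu>0$. Constants $C$ may depend on $d,\lambda,N,K$ and the data, but never on $h$, $n$ or the initial policy.

\subsection{The semi-discrete scheme and policy iteration}

Define
\[
(\nabla_hU)_i(x):=\frac{U(x+he_i)-U(x-he_i)}{2h},\quad
\Delta_hU(x):=\sum_{i=1}^d\frac{U(x+he_i)-2U(x)+U(x-he_i)}{h^2},
\]
and, for $a\in A$,
\begin{align*}
\cM_aU(x)&:=\lambda U(x)-f(x,a)\cdot\nabla_hU(x)-Nh\Delta_hU(x),\\
\cL_aU(x)&:=\cM_aU(x)-c(x,a),\\
F_h[U](x)&:=\max_{a\in A}\cL_aU(x)=\lambda U(x)+H(x,\nabla_hU(x))-Nh\Delta_hU(x).
\end{align*}
A policy is any map $\Rd\to A$. A policy used as a subscript is evaluated at $x$. Starting from an arbitrary policy $\alpha_0$, PI computes bounded functions $V_n^h$ and policies $\alpha_{n+1}$ by
\begin{equation}\label{eq:PI}
\cL_{\alpha_n}V_n^h=0\quad\text{in }\Rd,
\qquad
\alpha_{n+1}(x)\in A\bigl(x,\nabla_hV_n^h(x)\bigr).
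\end{equation}
Ties may be broken in any way. We let $V^h$ be the bounded solution of $F_h[V^h]=0$ and set
\[
E_n:=\|V_n^h-V^h\|_\infty .
\]
The functions $V_n^h$ and $V^h$ exist and are unique by the contraction principle~\cite[Corollary~4.4]{CK}. We also use \cite[Lemma~5.6 and Theorem~5.8]{CK}: under Assumption~\ref{ass:data},
\begin{equation}\label{eq:disc}
\lambda>\Lip_x(f)\quad\Longrightarrow\quad
V\text{ is Lipschitz and }\ \|V^h-V\|_\infty\le C\sqrt h .
\end{equation}

\section{Structural properties of the scheme}\label{sec:structure}

\subsection{Monotonicity and comparison}

We recall the facts from \cite[Section~4]{CK} that we need. With $y$ ranging over the $2d$ neighbors of $x$,
\begin{equation}\label{eq:stencil}
\cM_aU(x)=\lambda U(x)-\sum_y w_y(a)\bigl(U(y)-U(x)\bigr),
\qquad
w_{x\pm he_i}(a):=\frac{N\pm f_i(x,a)/2}{h}\ge\frac\mu h .
\end{equation}
The weights are nonnegative and sum to $2dN/h$. This has two consequences.
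\begin{itemize}[leftmargin=28pt]
\item[(M)] If $U\le W$ and $U(x)=W(x)$, then $\cL_aU(x)\ge\cL_aW(x)$ for all $a$, and $F_h[U](x)\ge F_h[W](x)$.
\item[(C)] If $U,W$ are bounded and $\cM_\pi U\le\cM_\pi W$ in $\Rd$ for some policy $\pi$, then $U\le W$.
\end{itemize}
For (C), note that $\sup(U-W)\le\beta_h\sup(U-W)$. By \eqref{eq:PI},
\begin{equation}\label{eq:res}
\cM_{\alpha_{n+1}}(V_n^h-V_{n+1}^h)=\cL_{\alpha_{n+1}}V_n^h=F_h[V_n^h]\ge\cL_{\alpha_n}V_n^h=0 .
\end{equation}
Also $\cL_{\alpha_{n+1}}V^h\le0$, and $V^h$ is itself the value of a policy. Hence (C) gives
\begin{equation}\label{eq:order}
-\|c\|_\infty/\lambda\le V^h\le V_{n+1}^h\le V_n^h\le\|c\|_\infty/\lambda .
\end{equation}
In particular, $E_n$ is nonincreasing and $E_0\le2\|c\|_\infty/\lambda$.

\subsection{The linearization error}

We measure the regularity of the minimizing drift by
\[
\omega(t):=\sup\bigl\{|f(x,a)-f(x,a')|:\ x\in\Rd,\ |p-q|\le t,\ a\in A(x,p),\ a'\in A(x,q)\bigr\},
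\]
and put $\Omega(t):=\int_0^t\omega(s)\,ds$. The function $\omega$ is nondecreasing and bounded by $2M_f$. Under Assumption~\ref{ass:policy}, $\omega(t)\le Kt$.

\begin{lemma}\label{lem:lin}
If $a\in A(x,p)$, then for every $q\in\Rd$,
\[
0\le H(x,q)+c(x,a)+f(x,a)\cdot q\le\Omega(|q-p|).
\]
\end{lemma}

\begin{proof}
The lower bound follows from the definition of $H$. Write $q=p+t\mathbf e$ with $t\ge0$ and $|\mathbf e|=1$, and choose $a_s\in A(x,p+s\mathbf e)$. The vector $-f(x,a_s)$ is a subgradient of $H(x,\cdot)$ at $p+s\mathbf e$. Therefore the Lipschitz function
\[
s\mapsto H(x,p+s\mathbf e)+c(x,a)+f(x,a)\cdot(p+s\mathbf e)
\]
has derivative $(f(x,a)-f(x,a_s))\cdot\mathbf e\le\omega(s)$ for almost every $s>0$. It vanishes at $s=0$, and integration gives the upper bound.
\end{proof}

Under Assumption~\ref{ass:policy}, the lemma shows that the convex function $H(x,\cdot)$ is differentiable, with $K$-Lipschitz gradient $-f(x,\alpha(x,\cdot))$.

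\section{Convergence results in arbitrary dimension}\label{sec:conv}

\subsection{A truncation barrier}

The policy $\alpha_{n+1}$ is greedy for $V_n^h$, so it is almost greedy for any small perturbation of $V_n^h$. We apply this to the perturbation that cuts off the top of the error.

\begin{proposition}\label{prop:step}
Under Assumption~\ref{ass:data}, for every $n\ge0$,
\begin{equation}\label{eq:step}
\lambda E_{n+1}\le\Omega\Bigl(\frac{\sqrt d}{2h}\,(E_n-E_{n+1})\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The function $\chi(m):=\lambda m-\Omega\bigl(\sqrt d\,(E_n-m)/(2h)\bigr)$ is continuous and increasing on $[0,E_n]$, with $\chi(0)\le0\le\chi(E_n)$. Let $m$ be its zero. It suffices to prove $E_{n+1}\le m$. Set
\[
U:=\min\{V_n^h,\ V^h+m\}.
\]
We claim that $\cL_{\alpha_{n+1}}U\ge0$.

If $U(x)=V_n^h(x)$, this follows from (M) and \eqref{eq:res}. Otherwise $U(x)=V^h(x)+m$, and (M) gives
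\[
F_h[U](x)\ge F_h[V^h+m](x)=\lambda m .
\]
Since $0\le V_n^h-U\le E_n-m$ everywhere, we have $|\nabla_h(V_n^h-U)|\le\sqrt d\,(E_n-m)/(2h)$. Lemma~\ref{lem:lin}, with $p=\nabla_hV_n^h(x)$, $q=\nabla_hU(x)$ and $a=\alpha_{n+1}(x)$, now yields
\[
\cL_{\alpha_{n+1}}U(x)\ge F_h[U](x)-\Omega(|q-p|)\ge\chi(m)=0 .
\]
This proves the claim. By (C), $V_{n+1}^h\le U\le V^h+m$, and \eqref{eq:order} gives $E_{n+1}\le m$.
\end{proof}

\begin{remark}[relation to the resolvent contraction]
Inserting the trivial bound $\Omega(t)\le2M_ft$ in \eqref{eq:step} gives
\[
E_{n+1}\le\frac{\sqrt d\,M_f}{\sqrt d\,M_f+\lambda h}\,E_n\le\beta_hE_n .
\]
So \eqref{eq:step} contains the geometric estimate of \cite[Theorem~5.2]{CK}, with a factor that does not deteriorate when $N$ is increased.
\end{remark}

\subsection{Iteration count and total error}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:policy} hold, and set
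\[
\varepsilon_h:=\frac{8\lambda h^2}{dK},
\qquad
n_h:=\Bigl\lceil3\sqrt{E_0/\varepsilon_h}\,\Bigr\rceil
\le\Bigl\lceil\frac{3\sqrt{dK\|c\|_\infty}}{2\lambda h}\Bigr\rceil .
\]
Then, for every initial policy and all $n,k\ge0$,
\begin{equation}\label{eq:main}
\sqrt{E_n}\le\max\Bigl\{\sqrt{E_0}-\frac n3\sqrt{\varepsilon_h},\ \frac13\sqrt{\varepsilon_h}\Bigr\},
\qquad
E_{n_h+k}\le\varepsilon_h\,9^{-2^k}.
\end{equation}
If also $\lambda>\Lip_x(f)$, then \eqref{eq:intro} holds with $c_0=\frac13\sqrt{8\lambda/(dK)}$. In particular, $\|V_n^h-V\|_\infty\le C\sqrt h$ for all $n\ge n_h$.
\end{theorem}

\begin{proof}
Since $\Omega(t)\le Kt^2/2$, Proposition~\ref{prop:step} gives $\varepsilon_hE_{n+1}\le(E_n-E_{n+1})^2$. The nonincreasing sequence $t_n:=\sqrt{E_n/\varepsilon_h}$ therefore satisfies
\begin{equation}\label{eq:rec}
t_{n+1}^2+t_{n+1}\le t_n^2 .
\end{equation}
If $t_{n+1}\ge1/3$, the left-hand side is at least $(t_{n+1}+1/3)^2$, so $t_{n+1}\le t_n-1/3$. This proves the first bound in \eqref{eq:main}, and in particular $t_{n_h}\le1/3$. By \eqref{eq:rec} we also have $t_{n+1}\le t_n^2$, whence $t_{n_h+k}\le3^{-2^k}$. The statements about $V$ follow from \eqref{eq:disc} and the triangle inequality.
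\end{proof}

The order $h^{-1}$ persists under much weaker regularity, for instance for H\"older continuous policy maps.

\begin{corollary}\label{cor:dini}
Under Assumption~\ref{ass:data}, for every integer $J\ge1$ we have $E_n\le2^{1-J}M_f/\lambda$ whenever
\[
n\ge J+1+\frac{\sqrt d}{h}\Bigl(\frac{E_0}2+\frac1\lambda\sum_{j=0}^{J-1}\omega(2^{-j})\Bigr).
\]
Consequently $E_n\le h$ after $O(h^{-1})$ steps if $\int_0^1\omega(t)\,dt/t<\infty$, and after $o(h^{-1}\log(1/h))$ steps if $\omega(t)\to0$ as $t\downarrow0$.
\end{corollary}

\begin{proof}
By \eqref{eq:step}, $\lambda E_{n+1}>\Omega(t)$ implies $E_n-E_{n+1}>2ht/\sqrt d$. Hence at most $\sqrt d\,E_0/(2h)$ indices satisfy $\lambda E_{n+1}>\Omega(1)$.

Next consider the indices with $\Omega(t/2)<\lambda E_{n+1}\le\Omega(t)$. Each lowers the error by more than $ht/\sqrt d$, and all but the first have $E_n\le t\omega(t)/\lambda$. There are thus at most $1+\sqrt d\,\omega(t)/(\lambda h)$ of them. Sum over $t=2^{-j}$, $0\le j<J$, and use $\Omega(2^{-J})\le2^{1-J}M_f$. For the last assertion take $J=\log_2(1/h)+O(1)$.
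\end{proof}

\subsection{Quadratic convergence for strictly monotone stencils}

When $\mu>0$, the truncation can be replaced by an exponential of Hopf--Cole type. This improves the constant $O(d\lambda^{-1}h^{-2})$ of \cite[Proposition~5.3]{CK} to a constant of order $h^{-1}$ that involves neither $d$ nor $\lambda$.

\begin{proposition}\label{prop:strict}
Let Assumptions~\ref{ass:data} and~\ref{ass:policy} hold with $\mu>0$, and put $\kappa:=K/(\mu h)$. Then, for all $n\ge0$,
\[
E_{n+1}\le E_n-\frac{1-e^{-\kappa E_n}}{\kappa}\le\frac{K}{2\mu h}\,E_n^2 .
\]
\end{proposition}

\begin{proof}
Let $u:=V_n^h-V^h$ and $\psi(s):=e^{-\kappa E_n}(e^{\kappa s}-1)/\kappa$. On $[0,E_n]$ we have $0<\psi'\le1$ and $\psi(s)\le s\psi'(s)$. Fix $x$, and put $a:=\alpha_{n+1}(x)$ and $a_*:=\alpha(x,\nabla_hV^h(x))$.

For $w,w_*>0$ and $t\in\R$,
\[
w(e^t-1)-w_*t\ge w_*-w-w_*\log\frac{w_*}{w}\ge-\frac{(w_*-w)^2}{w}.
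\]
Apply this in \eqref{eq:stencil} with $w=w_y(a)$, $w_*=w_y(a_*)$ and $t=\kappa(u(y)-u(x))$. We obtain
\[
\cM_a[\psi(u)](x)\le\psi'(u(x))\Bigl(\cM_{a_*}u(x)+\frac{|f(x,a)-f(x,a_*)|^2}{2\mu h\kappa}\Bigr).
\]
A convex function $\phi$ on $\Rd$ with $K$-Lipschitz gradient satisfies
\[
\phi(p)-\phi(q)-\nabla\phi(q)\cdot(p-q)\ge\frac{|\nabla\phi(p)-\nabla\phi(q)|^2}{2K};
\]
see \cite[Theorem~2.1.5]{Nesterov}. With $\phi=H(x,\cdot)$, $p=\nabla_hV_n^h(x)$ and $q=\nabla_hV^h(x)$, this gives
\[
\cM_{a_*}u(x)=\cL_{a_*}V_n^h(x)\le F_h[V_n^h](x)-\frac{|f(x,a)-f(x,a_*)|^2}{2K}.
\]
Hence $\cM_{\alpha_{n+1}}[\psi(u)]\le\psi'(u)F_h[V_n^h]\le F_h[V_n^h]$. By \eqref{eq:res} and (C), $\psi(u)\le V_n^h-V_{n+1}^h$. Since $s-\psi(s)$ is nondecreasing on $[0,E_n]$, it follows that $E_{n+1}\le E_n-\psi(E_n)$. Finally, use $1-e^{-t}\ge t-t^2/2$ for $t\ge0$.
\end{proof}

\section{A logarithmic gain in one dimension}\label{sec:1d}

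In this section $d=1$, Assumptions~\ref{ass:data} and~\ref{ass:policy} hold, and $\mu>0$. We show that one step lowers a large error by a multiple of $h\log(1/h)$. Put
\[
T:=h^{-1/100},\qquad J:=\lfloor T^{15}\rfloor,\qquad \eta:=\frac{\mu}{2K}\log T .
\]
The exponents are not optimized.

\subsection{A local decrement estimate}

\begin{proposition}\label{prop:local}
For every $L>0$ there is $h_0>0$ such that the following holds for all $h<h_0$, all initial policies, all $n\ge0$ and all $x\in\R$. If $P(y)=P_0+p(y-x)$ satisfies
\[
|p|\le L,\qquad V_n^h\le P\ \text{ on }[x-Jh,x+Jh],\qquad \lambda P_0+H(x,p)\ge1/T,
\]
then $V_{n+1}^h(x)\le P_0-h\eta$.
\end{proposition}

The decrement $V_n^h-V_{n+1}^h$ is the residual collected by the Markov chain of the policy $\alpha_{n+1}$. This representation is classical~\cite{KD} and is used for the present scheme in~\cite{KKCK,KJK}. We show that if $V_n^h(x)$ is close to $P_0$, then there is a large amount of residual near $x$, and the chain cannot avoid it.

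\begin{proof}
Throughout, $h$ is small enough in terms of $L$ and the data, and $C$ may depend on $L$. In particular $\eta\ge1$.

\medskip\noindent\emph{Step 0: rescaling.}
For $j\in\mathbb Z$ let $x_j:=x+jh$ and
\[
z_j:=\frac{(P-V_n^h)(x_j)}h,\qquad
u_j:=\frac{(V_n^h-V_{n+1}^h)(x_j)}h,\qquad
r_j:=F_h[V_n^h](x_j).
\]
Then $u_j,r_j\ge0$ for all $j$, and $z_j\ge0$ for $|j|\le J$. We must prove $z_0+u_0\ge\eta$. Suppose that this fails, so that
\begin{equation}\label{eq:contra}
z_0\le\eta,\qquad u_0\le\eta .
\end{equation}
We will deduce $u_0\ge T/C$, which contradicts \eqref{eq:contra} for small $h$.

Let $\Phi(s):=\lambda P_0+H(x,p-s)$. This function is convex and $\Phi(0)\ge1/T$. Its derivative $\Phi'(s)=f(x,\alpha(x,p-s))$ is $K$-Lipschitz and bounded by $M_f$. Reflecting the problem about $x$ replaces $\Phi(s)$ by $\Phi(-s)$, so we may assume $\Phi'(0)\ge0$. Put
\[
D_j:=z_{j+1}-z_j,\qquad s_j:=\tfrac12(D_j+D_{j-1}),\qquad b_j:=f(x_j,\alpha_{n+1}(x_j)).
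\]
Then $\nabla_hV_n^h(x_j)=p-s_j$. Since $|H(y,q)-H(x,q)|\le C(1+|q|)|y-x|$, and since $f$ and $\alpha$ are Lipschitz,
\begin{gather}
r_j=\Phi(s_j)+N(D_j-D_{j-1})+\xi_j,\qquad
|\xi_j|\le Ch\bigl(|j|(1+|s_j|)+|z_j|\bigr),\label{eq:frozen}\\
|b_j-\Phi'(s_j)|\le Ch|j| .\label{eq:drift}
\end{gather}

Let $X_t$ be the continuous-time chain on $\mathbb Z$ with $X_0=0$ and generator
\[
(\cA y)_j:=\pi_j^+(y_{j+1}-y_j)+\pi_j^-(y_{j-1}-y_j),\qquad
\pi_j^\pm:=N\pm b_j/2\in[\mu,2N].
\]
By \eqref{eq:res}, the bounded sequence $u$ solves $\lambda hu-\cA u=r$. Hence
\begin{equation}\label{eq:green}
u_0=\sum_jg_jr_j,\qquad g_j:=\int_0^\infty e^{-\lambda ht}\,\mathbb P(X_t=j)\,dt .
\end{equation}
The forward equation $(\lambda h+2N)g_j=\mathbf 1_{\{j=0\}}+\pi_{j-1}^+g_{j-1}+\pi_{j+1}^-g_{j+1}$ gives
\begin{equation}\label{eq:harnack}
g_0\ge1/C,\qquad g_{j\pm1}\le Cg_j .
\end{equation}
In particular, $r_0\le C\eta$.

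\medskip\noindent\emph{Step 1: the residual has large mass.}
Let $\rho_k:=\sum_{j=0}^kr_j$. Suppose that $\Phi(s)\ge\delta+\bar bs$ for all $s$, where $\delta>0$ and $0\le\bar b\le M_f$. We claim that, for $0\le k<J$,
\begin{equation}\label{eq:mass}
\max_{0\le j\le k+1}z_j\le CJ(\rho_k+\eta),
\qquad
\delta k\le C(\rho_k+\eta).
\end{equation}
Call the maximum $Z$. By \eqref{eq:frozen}, $\sum_{j=0}^k|\xi_j|\le ChJ^2(1+Z)$. For $0\le m\le k$,
\[
\sum_{j=0}^m\bigl(\bar bs_j+N(D_j-D_{j-1})\bigr)
=\bigl(N+\tfrac{\bar b}2\bigr)D_m-\bigl(N-\tfrac{\bar b}2\bigr)D_{-1}+\bar b(z_m-z_0).
\]
Here $D_{-1}\le z_0\le\eta$ and $z_m\ge0$. Summing \eqref{eq:frozen} therefore gives
\begin{equation}\label{eq:slope}
\bigl(N+\tfrac{\bar b}2\bigr)D_m+(m+1)\delta\le\rho_k+C\eta+ChJ^2(1+Z).
\end{equation}
Partial sums in $m$ yield $Z\le CJ(\rho_k+\eta)+ChJ^3(1+Z)$. Since $hJ^3\to0$, the first bound in \eqref{eq:mass} follows. The right-hand side of \eqref{eq:slope} is then at most $C(\rho_k+\eta)$. Summing over $0\le m\le k$ and using $z_{k+1}-z_0\ge-\eta$ proves the second bound.

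If $\bar b=0$, the same argument applies to the left of the origin. We now set $\delta_0:=T^{-13}$ and distinguish two cases.

\medskip\noindent\emph{Step 2: the case $\inf\Phi\ge\delta_0$.}
Step~1 applies on both sides with $(\delta,\bar b)=(\delta_0,0)$. Let $k_+$ and $k_-$ be the least nonnegative integers with
\[
\sum_{j=0}^{k_+}r_j\ge T,\qquad \sum_{j=-k_-}^{0}r_j\ge T .
\]
Since $r_0\le C\eta$ and $\delta_0J\sim T^2$, \eqref{eq:mass} shows that $1\le k_\pm<J$. Applying \eqref{eq:mass} with $k=k_\pm-1$ gives
\[
0\le z_j\le B:=CT^{16}\qquad(-k_-\le j\le k_+).
\]
Thus $|D_j|\le B$ for $-k_-\le j<k_+$, and $|\xi_j|\le ChJB$ for $-k_-<j<k_+$.

We show that the chain leaves $I:=\{j:1-k_-<j<k_+-1\}$ before discounting matters. For $j\in I$, subtract \eqref{eq:frozen} at $j$ from \eqref{eq:frozen} at $j+1$. Convexity of $\Phi$ and \eqref{eq:drift} give
\[
r_{j+1}-r_j\ge\Phi'(s_j)\frac{D_{j+1}-D_{j-1}}2+N(D_{j+1}-2D_j+D_{j-1})-ChJB
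\ge(\cA D)_j-ChJB .
\]
Put $y_j:=(B-D_j)^2$. Since $r_j\ge0$ and $0\le B-D_j\le2B$, for $j\in I$ we get
\begin{align*}
(\cA y)_j&=-2(B-D_j)(\cA D)_j+\pi_j^+(D_{j+1}-D_j)^2+\pi_j^-(D_j-D_{j-1})^2\\
&\ge\mu(D_j-D_{j-1})^2-4Br_{j+1}-ChJB^2 .
\end{align*}
On the other hand, $\Phi\ge\delta_0$ and \eqref{eq:frozen} give $r_j+N|D_j-D_{j-1}|\ge\delta_0/2$, so
\[
r_j+\mu(D_j-D_{j-1})^2\ge\delta_0^2/C .
\]
As $hJB^2=O(T^{-53})=o(\delta_0^2)$, we conclude that
\[
\delta_0^2/C\le(\cA y)_j+r_j+4Br_{j+1}\qquad(j\in I).
\]

Let $\tau$ be the first time at which $X_t\notin I$, and let $t_*:=1/(\lambda h)=T^{100}/\lambda$. Then $X_\tau\in\{1-k_-,k_+-1\}$, including when $\tau=0$. Dynkin's formula, together with \eqref{eq:contra}, \eqref{eq:green} and \eqref{eq:harnack}, gives
\[
\frac{\delta_0^2}{C}\,\mathbb E[\tau\wedge t_*]
\le4B^2+e\sum_jg_j(r_j+4Br_{j+1})
\le4B^2+CBu_0\le CB^2 .
\]
Hence $\mathbb E[\tau\wedge t_*]\le CT^{58}$, and $\mathbb P(\tau\le t_*)\ge1/2$.

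One of the two exit points is therefore reached by time $t_*$ with probability at least $1/4$. Suppose it is $k_+-1$; the other case is symmetric. On this event the chain visits every site of $\{0,\dots,k_+-1\}$ by time $t_*$. Its holding times are exponential with rate $2N$, so $g_j\ge(4e(2N+\lambda h))^{-1}$ at these sites. By \eqref{eq:harnack}, also $g_{k_+}\ge1/C$. Thus $u_0\ge\rho_{k_+}/C\ge T/C$.

\medskip\noindent\emph{Step 3: the case $\inf\Phi<\delta_0$; the drift to the left is small.}
Step~1 applies with $(\delta,\bar b)=(1/T,\Phi'(0))$. Let $k$ be the least index with $\rho_k\ge T^5$. By \eqref{eq:mass} and \eqref{eq:frozen},
\[
1\le k\le CT^6,\qquad z_j\le CT^{20}\quad(0\le j\le k),\qquad |\xi_j|\le ChT^{26}\le\delta_0\quad(0\le j<k).
\]
We claim that
\begin{equation}\label{eq:adverse}
\sum_{j=0}^k(b_j)_-\le K\eta+C .
\end{equation}
If $\Phi'\ge0$ everywhere, this follows from \eqref{eq:drift}, since $hk^2\to0$. Otherwise $\Phi$ has a minimizer $\sigma\le0$, and $\Phi(\sigma-t)\le\delta_0+Kt^2/2$ for all $t$. Put $\zeta_j:=(\sigma-D_j)_+$.

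The function $\Psi(D,D'):=\Phi((D+D')/2)+N(D-D')$ satisfies $\partial_D\Psi\ge\mu$ and $\partial_{D'}\Psi\le0$. If $1\le j<k$ and $\zeta_j>\zeta_{j-1}$, then $D_j=\sigma-\zeta_j$ and $D_{j-1}\ge\sigma-\zeta_{j-1}$. So \eqref{eq:frozen} gives
\[
-\delta_0\le\Psi(D_j,D_{j-1})\le\Phi(\sigma-\zeta_{j-1})-\mu(\zeta_j-\zeta_{j-1}).
\]
In all cases, therefore,
\begin{equation}\label{eq:zeta}
\zeta_j\le\zeta_{j-1}+\mu^{-1}\bigl(2\delta_0+K\zeta_{j-1}^2/2\bigr)\qquad(1\le j<k).
\end{equation}
Let $m$ be the first index in $\{0,\dots,k-1\}$ with $\zeta_m=0$, and put $m=k$ if there is none. For $0\le j<m$ we have $\zeta_j\le-D_j$, so these terms sum to at most $z_0-z_m\le\eta$. For $m\le j<k$, induction in \eqref{eq:zeta} gives $\zeta_j\le3\delta_0(j-m)/\mu$, because $\delta_0k^2\le C/T\to0$. For the same reason these terms sum to at most $1$. Finally, by \eqref{eq:drift} and $\Phi'(\sigma)=0$,
\[
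(b_j)_-\le K(\sigma-s_j)_++Chk\le\tfrac K2(\zeta_j+\zeta_{j-1})+Chk\qquad(1\le j<k).
\]
Together with $|b_0|,|b_k|\le M_f$, this proves \eqref{eq:adverse}.

\medskip\noindent\emph{Step 4: the case $\inf\Phi<\delta_0$; conclusion.}
Introduce the resistances of the chain,
\[
R_{-1}:=1,\qquad R_j:=\prod_{i=0}^j\frac{\pi_i^-}{\pi_i^+},\qquad S:=\sum_{j=-1}^kR_j .
\]
Since $\pi_i^-/\pi_i^+=1-b_i/\pi_i^+\le\exp((b_i)_-/\mu)$, the bound \eqref{eq:adverse} and the choice of $\eta$ give
\begin{equation}\label{eq:resist}
R_l/R_j\le C\sqrt T\le T\qquad(-1\le j\le l\le k).
\end{equation}
Let $G(i,j)$ be the expected time that the chain started at $i$ spends at $j$ before leaving $\{0,\dots,k\}$. It solves $-\cA G(\cdot,j)=\mathbf 1_{\{j\}}$ with zero values at $-1$ and $k+1$. Hence
\[
G(i,j)=\frac1{\pi_j^+R_jS}\Bigl(\sum_{l=-1}^{\min(i,j)-1}R_l\Bigr)\Bigl(\sum_{l=\max(i,j)}^kR_l\Bigr).
\]
By \eqref{eq:resist}, $G(i,j)\le(k+1)T/\mu\le CT^7$. The inequality $1-e^{-\lambda ht}\le\lambda ht$ and the Markov property then give
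\[
g_j\ge G(0,j)-\lambda h\sum_{i=0}^kG(0,i)G(i,j)\ge G(0,j)-CT^{-80}\qquad(0\le j\le k).
\]

If $S\le4T^4$, then $G(0,j)\ge1/(2NS)$ for all $0\le j\le k$. Thus $g_j\ge T^{-4}/C$ and $u_0\ge T^{-4}\rho_k/C\ge T/C$.

If $S>4T^4$, then $k\ge j_0:=\lfloor T^3\rfloor$, because $S\le(k+2)T$. For $0\le j\le j_0$ we have $\sum_{l=-1}^{j-1}R_l\le(j+1)T\le S/2$. Hence $G(0,j)\ge1/(4NT)$ and $g_j\ge T^{-1}/C$. By \eqref{eq:mass}, $\rho_{j_0}\ge T^2/C$, and again $u_0\ge T/C$.

In every case we have contradicted \eqref{eq:contra}.
\end{proof}

\subsection{The iteration count}

\begin{theorem}\label{thm:1d}
Let $d=1$, let Assumptions~\ref{ass:data} and~\ref{ass:policy} hold, and suppose that $N>M_f/2$ and $\lambda>\Lip_x(f)$. There are $C,h_0>0$ such that, for every $h<h_0$ and every initial policy, some integer
\[
n_*\le\frac{C}{h\log(1/h)}
\]
satisfies $E_{n_*+k}\le\varepsilon_h9^{-2^k}$ for all $k\ge0$. In particular, $\|V_n^h-V\|_\infty\le C\sqrt h$ for all $n\ge n_*$.
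\end{theorem}

\begin{proof}
By \eqref{eq:disc}, $V$ has a Lipschitz constant $L>0$. We use the standard inf-convolution~\cite{BCD}
\[
v(x):=\min_{y\in\R}\Bigl\{V(y)+\frac{|x-y|^2}{2\sqrt h}\Bigr\},
\]
which satisfies $0\le V-v\le L^2\sqrt h/2$. Put $m_n:=\sup(V_n^h-v)$. Then $|m_n-E_n|\le C\sqrt h$ by \eqref{eq:disc}.

Fix $x$, let $y$ attain the minimum, and set $p:=(x-y)/\sqrt h$. Then $p$ lies in the subdifferential of $V$ at $y$. Hence $|p|\le L$ and $\lambda V(y)+H(y,p)\ge0$. Since $v(x)\ge V(y)$ and $|x-y|\le L\sqrt h$,
\[
\lambda v(x)+H(x,p)\ge-C\sqrt h .
\]
Using $y$ as a competitor for $v(x')$, we also get
\[
v(x')\le v(x)+p(x'-x)+\frac{|x'-x|^2}{2\sqrt h}\le v(x)+p(x'-x)+h
\qquad\text{for }|x'-x|\le Jh,
\]
because $Jh\le h^{17/20}$. If $\lambda m_n\ge2/T$, Proposition~\ref{prop:local} therefore applies with $P_0=v(x)+m_n+h$. As $x$ is arbitrary,
\[
m_{n+1}\le m_n-h(\eta-1).
\]
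Now $m_0\le C$ and $\eta=\frac{\mu}{200K}\log(1/h)$. So there is $n_1\le C/(h\log(1/h))$ with $\lambda m_{n_1}<2/T$, and hence $E_{n_1}\le Ch^{1/100}$.

Apply Theorem~\ref{thm:main} with initial policy $\alpha_{n_1}$. It requires at most $Ch^{-199/200}$ further steps, which is $o(1/(h\log(1/h)))$. The last assertion follows from \eqref{eq:disc}.
\end{proof}

\section{Sharpness of the iteration counts}\label{sec:lower}

Fix $d\ge1$, $\lambda>0$, $N\ge1$, a speed $\nu\in(0,2N]$ and $\gamma\ge0$. Choose a smooth bounded Lipschitz function $\theta:\R\to\R$ with
\[
\theta(s)=e^{-2\lambda s/\nu}\quad(s\ge0),
\qquad
\int_\R e^{\lambda s/\nu}\theta(s)\,ds\le-\nu .
\]
The second condition holds if $\theta$ is sufficiently negative on $(-\infty,-1]$. Consider
\begin{equation}\label{eq:example}
A=[0,1],\qquad f(x,a)=\nu(1-2a)e_1,\qquad c(x,a)=\theta(x_1)a+\gamma a^2,\qquad\alpha_0\equiv0 .
\end{equation}
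These data do not depend on $h$. They satisfy Assumption~\ref{ass:data} with $M_f=\nu$, and $\Lip_x(f)=0<\lambda$. If $\gamma>0$, Assumption~\ref{ass:policy} also holds, since $\alpha(x,p)$ is the projection of $(2\nu p_1-\theta(x_1))/(2\gamma)$ onto $[0,1]$.

\begin{theorem}\label{thm:lower}
For the problem \eqref{eq:example}, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item If $\nu=2N$ and $\gamma=\lambda/2$, then $\|V_n^h-V\|_\infty\ge1/4$ for all $n\le\frac{2N\log(4/3)}{\lambda h}$.
\item If $\nu=2N$ and $\gamma=0$, then $\|V_n^h-V\|_\infty\ge e^{-\lambda nh/(2N)}$ for all $n$, however ties are broken.
\item If $\nu<2N$ and $\gamma=\lambda/2$, there are $c_1,h_0>0$ such that $\|V_n^h-V\|_\infty\ge1/8$ for all $h<h_0$ and $n\le c_1/(h\log(1/h))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The constant control $a\equiv1$ gives, for $x_1\ge0$,
\begin{equation}\label{eq:Vupper}
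V(x)\le\frac\gamma\lambda+\frac{e^{-\lambda x_1/\nu}}\nu\int_{-\infty}^{x_1}e^{\lambda s/\nu}\theta(s)\,ds
\le\frac\gamma\lambda-e^{-\lambda x_1/\nu}.
\end{equation}
Moreover,
\begin{equation}\label{eq:stay}
2\nu p_1<\theta(x_1)\quad\Longrightarrow\quad A(x,p)=\{0\}.
\end{equation}
Suppose that $\alpha_n=0$ on the half-space $\{x_1\ge s\}$ for some $s\ge0$.

Let $\nu=2N$. On this half-space the running cost and the weight of $x-he_1$ both vanish. The supremum of $|V_n^h|$ over the half-space is therefore at most $\beta_h$ times itself, so $V_n^h=0$ there. By \eqref{eq:stay}, $\alpha_{n+1}=0$ on $\{x_1\ge s+h\}$. By induction, $V_n^h=0$ on $\{x_1\ge nh\}$. Evaluating \eqref{eq:Vupper} at $x_1=nh$ proves (i) and (ii).

Let $\nu<2N$, and put $q:=(2N-\nu)/(2N+\nu)\in(0,1)$. The function $q^{x_1/h}$ is annihilated by $\nu e_1\cdot\nabla_h+Nh\Delta_h$. Define
\[
W(x):=\frac{\|c\|_\infty}\lambda\min\{1,q^{(x_1-s)/h}\}.
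\]
Apply (M), comparing with the constant where $x_1<s$ and with the exponential where $x_1\ge s$. This gives $\cL_{\alpha_n}(-W)\le0\le\cL_{\alpha_n}W$. By (C), $|V_n^h|\le W$, and so
\[
|(\nabla_hV_n^h)_1(x)|\le Ch^{-1}q^{(x_1-s)/h}.
\]
Set
\[
\ell_h:=\frac{2h\log(1/h)}{\log(1/q)},\qquad s_*:=\frac{\nu}{2\lambda}\log\frac43 .
\]
The gradient bound equals $Ch$ at $x_1=s+\ell_h$, and for small $h$ it decays faster than $\theta(x_1)$ beyond that point. If $s\le s_*$ and $h$ is small, \eqref{eq:stay} thus gives $\alpha_{n+1}=0$ on $\{x_1\ge s+\ell_h\}$.

By induction, $\alpha_n=0$ on $\{x_1\ge s_*\}$ whenever $n\ell_h\le s_*$. At $x_1=2s_*$ we then have $|V_n^h|\le Cq^{s_*/h}\le1/8$, while $V\le-1/4$ by \eqref{eq:Vupper}. This proves (iii).
\end{proof}

\begin{remark}[scope of the lower bounds]
Part (i) shows that the order $h^{-1}$ in Theorem~\ref{thm:main} is optimal for every $d$, $\lambda$ and $N$. Part (iii) shows that the order in Theorem~\ref{thm:1d} is optimal. In part (ii) Assumption~\ref{ass:policy} fails, and an error $C\sqrt h$ requires
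\[
n\ge\frac N{\lambda h}\bigl(\log(1/h)-2\log C\bigr).
\]
For $d=1$ this matches the sufficient count of \cite[Section~5.3]{CK}, including its leading constant.
\end{remark}

\section{Conclusion}

Under the hypotheses of~\cite{CK}, the worst-case number of exact policy iterations needed to reach the discretization error has order $h^{-1}$. The gain over the resolvent contraction comes from the regularity of the minimizing drift, and it can disappear without that regularity. Under the same hypotheses, for strictly monotone stencils in one dimension, the worst-case order is $1/(h\log(1/h))$.

For strictly monotone stencils in dimension $d\ge2$, our results place the worst case between the orders $1/(h\log(1/h))$ and $h^{-1}$, and we do not determine it. The proof of Proposition~\ref{prop:local} uses the fact that a nearest-neighbor chain on the line visits every site on its way to an exit point. In higher dimensions the chain may pass around the sites that carry the residual.

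\end{document}
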